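# EXPONENTIAL SIZE BOUNDS FOR LINEAR AND SEMIDEFINITE PROGRAMS WITH A FIXED NUMBER OF PARAMETERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multiparametric linear program with $n$ variables defines a concave function

$$z(\lambda)=\max\{c^Tx:\ Ax=b^*+F\lambda,\ x\ge 0\}.$$

With one parameter, $O(L)$ variables can already produce $2^L$ linear pieces. We ask whether, for each fixed number of parameters, every concave function that is easy to compute comes from a small program. The answer is no.

We give a piecewise linear concave function of four parameters that can be evaluated in time polynomial in $L$ and in the length of its argument, but requires $\Omega(2^{L/2})$ variables. For the smallest eigenvalue of a symmetric matrix of fixed order $k\ge3$ with entries in $[-1,1]$, accuracy $\varepsilon$ requires a number of variables that grows as a positive power of $1/\varepsilon$. The exponent lies between $k/2-2$ and $k/2-1$. With a larger fixed number of parameters, an exponential bound also holds for semidefinite programs. The bounds are unconditional, allow arbitrary real coefficients, and apply when the parameters enter affinely either in the right-hand sides or in the prices.

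## 1. Introduction

A subsystem enters a larger linear model through its value function, which gives its best return for each allocation of resources. Gal and Nedoma [17] showed how to pass from a program to a table of regions on which this function is linear. The table can be exponentially longer than the program, even for one parameter [24]. Read in the other direction, this is a useful compression. For example, Ben-Tal and Nemirovski [2] approximate the Euclidean norm in any fixed dimension, to accuracy $\varepsilon$, with $O(\log(1/\varepsilon))$ variables. It is natural to ask whether a few parameters and a fast method of evaluation always permit such a compression.

The known superpolynomial lower bounds for explicit problems let the number of parameters grow (see [15], [25] for linear programs, [23] for semidefinite programs, and [4], [14] for linear approximations of the semidefinite cone). In fixed dimension there are bounds obtained by counting or by genericity [16], [8], [22], but these do not produce functions that are easy to compute. There are also theorems that exclude exact representations: by second-order cones for the $3\times3$ semidefinite cone [13], and by semidefinite programs for certain convex semialgebraic sets [26]. They do not limit the speed of approximation. A disc, after all, has no exact linear representation either. Recent papers [3], [27] obtain small representations by a difference of two value functions, whereas we are concerned with a single one. As far as we know, no superpolynomial bound was available for an efficiently computable function of a fixed number of parameters.

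We prove three such results.

1. The minimum of a bivariate quadratic over a grid of mesh $2^{-L}$, as a function of four coefficients, requires $\Omega(2^{L/2})$ variables (Theorem 2.4).
2. For fixed $k\ge 3$, the smallest eigenvalue of a symmetric $k\times k$ matrix requires at least $\varepsilon^{-\gamma_k+o(1)}$ variables, where $\gamma_k=\max\{(k-2)/4,(k-4)/2\}$. About $\varepsilon^{-(k-2)/2}$ suffice (Theorem 2.5). Thus the logarithmic approximation of [2], which covers $k=2$, extends to no larger order.
3. The minimum of a quartic polynomial over $[-1,1]^{100}$, as a function of its coefficients, requires a semidefinite program of order $\Omega(\varepsilon^{-1/100})$ (Theorem 4.3). This is a quantitative form of Scheiderer's theorem [26] for this set. It also gives an exponential bound for an efficiently computable piecewise linear function (Theorem 4.4).

We do not know whether fewer than four parameters suffice in the first result. The constants in the third are not optimized.

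The proofs rest on the classical fact that integration over lines or planes makes a function smoother (see [12]). We apply it to the dual solutions of the program. Several other ideas are borrowed. The passage from programs to factorizations is due to Yannakakis [28], with extensions in [15], [18], [4]. Small discrepancy in constant dimension appears in [19]. Information was used to bound the size of linear programs in [6], [5], and was bounded by means of discrepancy in [7]. We also use the direct sum argument of [1], an inequality in the manner of [20], and Scheiderer's idea of finding a sum of squares at a generic point.

§2 treats parameters in the right-hand sides. §3 transfers the results to the prices. §4 treats a semidefinite constraint, and §5 gives a numerical example.

## 2. Parameters in the Right-Hand Sides

### 2.1. Notation

We consider the program

$$z(\lambda)=\max\{c^Tx:\ Ax=b^*+F\lambda,\ x\ge0\},\qquad x\in\mathbb R^n,\ \lambda\in\mathbb R^s. \tag{2.1}$$

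Its *size* is $n$. The entries of $A,F,b^*,c$ are arbitrary real numbers. Free variables and inequalities, including constraints on $\lambda$, are brought to this form in the usual way.

Logarithms are natural. The Fourier transform is $\hat f(\xi)=\int f(w)e^{-2\pi i\xi\cdot w}dw$. Conditional mutual information is written $I(\cdot\,;\cdot\mid\cdot)$. Its first argument will always take finitely many values.

### 2.2. Basic Theorems and Definitions

*Definition 2.1.* Let $\Lambda=[-R,R]^s$. A program *represents* $\varphi:\Lambda\to\mathbb R$ *within* $\varepsilon$ if $z(\lambda)$ is finite and $|z(\lambda)-\varphi(\lambda)|\le\varepsilon$ for all $\lambda\in\Lambda$. The program may depend on $\varepsilon$ in any way.

Our functions have the form

$$\varphi(\lambda)=\min_{\omega\in\Omega}q(\omega,\lambda), \tag{2.2}$$

where $\Omega$ is compact and semialgebraic, and $q$ is a polynomial that is affine in $\lambda$.

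**THEOREM 2.1** (after [28], [4]). *If a program of size $n$ represents (2.2) within $\varepsilon>0$, then there are bounded nonnegative Borel functions $f_j,g_j$ with*

$$q(\omega,\lambda)-\varphi(\lambda)+3\varepsilon=\sum_{j=1}^{r}f_j(\omega)g_j(\lambda)\quad\text{on }\Omega\times\Lambda,\qquad r=n+2s+2. \tag{2.3}$$

PROOF. For a feasible pair $(x,\lambda)$ with $\lambda\in\Lambda$, let $\sigma(x,\lambda)\ge0$ be the vector with entries $x_i$, $R+\lambda_i$, $R-\lambda_i$ and $1$. For fixed $\omega$, the affine function $q(\omega,\lambda)+\varepsilon-c^Tx$ is nonnegative on the polyhedron of these pairs. By Farkas' lemma it equals $f(\omega)^T\sigma(x,\lambda)$ there, for some $f(\omega)\ge0$.

For each $\lambda$ choose a feasible $x(\lambda)$ with $c^Tx(\lambda)\ge\varphi(\lambda)-2\varepsilon$. The left side of (2.3) is then

$$f(\omega)^T\sigma(x(\lambda),\lambda)+\big(c^Tx(\lambda)-\varphi(\lambda)+2\varepsilon\big),$$

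a sum of $r$ nonnegative products. Both choices are made from semialgebraic families of nonempty sets. They can therefore be made semialgebraic [11, Ch. 6], and hence Borel. If one factor of a term vanishes identically, replace the other by zero. All factors are now bounded, because the left side is bounded. Q.E.D.

We shall study (2.3) when its left side measures the distance from a point to a line. A *point* is $\omega=(u,a)\in[0,1]\times[0,2]$. A *line* is $y=(v,h)\in[0,1]^2$, with slope $v$ and intercept $h$. Put

$$t(\omega,y)=a-uv-h.$$

Functions of points and of lines are extended by zero to $\mathbb R^2$. For bounded Borel functions $f$ of points and $g$ of lines, put

$$\langle f,g\rangle_\tau=\int_{[0,1]^3}f(u,uv+h+\tau)\,g(v,h)\,du\,dv\,dh.$$

**THEOREM 2.2.** *For $\delta>0$ we have $|\langle f,g\rangle_0-\langle f,g\rangle_\delta|\le\sqrt{4\pi\delta}\,\|f\|_2\|g\|_2$.*

PROOF. Let $\bar f(v,h)=\int f(u,uv+h)\,du$. Its Fourier transform in $h$ is $\hat f(-v\xi,\xi)$. Plancherel's theorem and the substitution $\zeta=-v\xi$ give

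$$\iint|\bar f(v,h+\delta)-\bar f(v,h)|^2\,dv\,dh=\iint\frac{|e^{2\pi i\xi\delta}-1|^2}{|\xi|}\,|\hat f(\zeta,\xi)|^2\,d\zeta\,d\xi .$$

Since $|e^{i\theta}-1|^2\le2|\theta|$, this is at most $4\pi\delta\|f\|_2^2$. Now apply the Cauchy–Schwarz inequality. Q.E.D.

*Definition 2.2.* Let $0<\delta\le1$ and $0\le\eta\le1$. A *$(\delta,\eta)$-family* is a finite list of pairs of bounded nonnegative Borel functions $f_j$ of points and $g_j$ of lines such that

$$\sum_jf_j(\omega)g_j(y)=1\ \text{ if }t(\omega,y)=0,\qquad \sum_jf_j(\omega)g_j(y)\le\eta\ \text{ if }t(\omega,y)=\delta .$$

With such a family we associate a random experiment. Choose $u,v,h$ independently and uniformly in $[0,1]$. Let $X=(u,uv+h)$ and $Y=(v,h)$, so that $t(X,Y)=0$. Then choose an index $J$, equal to $j$ with probability $f_j(X)g_j(Y)$. Put

$$\bar f_j(v,h)=\int f_j(u,uv+h)\,du,\qquad \bar g_j(u,a)=\int g_j(v,a-uv)\,dv .$$

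With respect to Lebesgue measure, $(J,X)$ has density $f_j\bar g_j$ and $(J,Y)$ has density $g_j\bar f_j$. The density $\rho=\sum_jf_j\bar g_j$ of $X$ is at most $1$. The ratio

$$Z=\frac{f_J(X)\,g_J(Y)}{\bar g_J(X)\,\bar f_J(Y)}$$

is almost surely positive and finite.

**THEOREM 2.3.** *For every $(\delta,\eta)$-family and every $K>0$,*

$$\Pr(Z\le K)\le\eta+25\sqrt{\delta K}. \tag{2.4}$$

*Moreover,*

$$I(J;X\mid Y)+I(J;Y\mid X)\ge(1-\eta)\log(1/\delta)-53. \tag{2.5}$$

PROOF. Fix $j$. For integers $i,l$ define

$$A_i=\{\omega:\ 2^i\le f_j/\bar g_j<2^{i+1}\},\qquad B_l=\{y:\ 2^l\le g_j/\bar f_j<2^{l+1}\},$$

omitting arguments at which a denominator vanishes. Let $\alpha_i=\Pr(J=j,\ X\in A_i)$ and $\beta_l=\Pr(J=j,\ Y\in B_l)$. The formulas for the densities give

$$\|f_j1_{A_i}\|_2^2\le2^{i+1}\alpha_i,\qquad\|g_j1_{B_l}\|_2^2\le2^{l+1}\beta_l .$$

If $J=j$ and $Z\le K$, then almost surely $(X,Y)\in A_i\times B_l$ for a pair with $2^{i+l}\le K$. Hence, by Theorem 2.2,

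$$\Pr(J=j,\ Z\le K)\le\sum_{2^{i+l}\le K}\langle f_j1_{A_i},g_j1_{B_l}\rangle_0\le\langle f_j,g_j\rangle_\delta+2\sqrt{4\pi\delta}\sum_{2^{i+l}\le K}2^{(i+l)/2}\sqrt{\alpha_i\beta_l}.$$

For a fixed value of $i+l$, the sum of the $\sqrt{\alpha_i\beta_l}$ is at most $\Pr(J=j)$. The remaining geometric series is at most $\sqrt K/(1-2^{-1/2})$. Summing over $j$ and using $\sum_j\langle f_j,g_j\rangle_\delta\le\eta$ proves (2.4).

Next,

$$\mathbb E\frac{\bar g_J(X)}{g_J(Y)}\le\mathbb E\rho(X)\le1,\qquad \mathbb E\frac{\bar f_J(Y)}{f_J(X)}\le1 .$$

Thus $\mathbb EZ^{-1/2}\le1$, and $\Pr(\log Z<-w)\le e^{-w/2}$. Together with (2.4) this gives

$$\mathbb E\log Z\ge\int_0^{\log(1/\delta)}\big(1-\eta-25\sqrt\delta\,e^{w/2}\big)\,dw-2\ge(1-\eta)\log(1/\delta)-52 .$$

Since $\Pr(J=j\mid X)=f_j\bar g_j/\rho$ and $\Pr(J=j\mid Y)=g_j\bar f_j$, the left side of (2.5) equals $\mathbb E\log Z+\mathbb E\log\rho(X)$. The last term is at least $-\log2$ by Jensen's inequality, because the set of points has area $2$. Q.E.D.

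### 2.3. Four Parameters

For $\lambda\in[-4,4]^4$ let

$$\psi(\lambda)=\min\{a^2+\lambda_1ua+\lambda_2u^2+\lambda_3a+\lambda_4u:\ 0\le u\le1,\ 0\le a\le2\}. \tag{2.6}$$

Let $\psi_L$ be the same minimum with $u,a$ restricted to multiples of $2^{-L}$. It is concave and piecewise linear, with $O(4^L)$ pieces.

Del Pia and Weismantel [10] proved that any quadratic polynomial with integer coefficients can be minimized over the integer points of a rational polygon in polynomial time. Hence, for rational $\lambda$, the number $\psi_L(\lambda)$ can be computed exactly in time polynomial in $L$ and the length of $\lambda$.

**THEOREM 2.4.** *A program (2.1) that represents $\psi$ within $\varepsilon>0$ has size*

$$n\ge\varepsilon^{-1/4}/1000-10 .$$

*A program (2.1) whose value equals $\psi_L$ on $[-4,4]^4$ has size*

$$n\ge2^{L/2}/1300-10 .$$

PROOF. Put $\delta=3\sqrt\varepsilon$. We may assume $\delta\le1$, since otherwise the first bound is negative. For a line $y=(v,h)$, let $h'=h+\delta$ and $\lambda=(-2v,v^2,-2h',2vh')$. The polynomial in (2.6) becomes $(a-uv-h')^2-h'^2$, and $\psi(\lambda)=-h'^2$. Theorem 2.1 therefore expresses

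$$(t(\omega,y)-\delta)^2+3\varepsilon$$

as a sum of $r=n+10$ nonnegative products. Dividing by $12\varepsilon$ gives a $(\delta,1/4)$-family.

By the formulas for the densities, each of the events $(f_J\bar g_J)(X)<1/(16r)$ and $(g_J\bar f_J)(Y)<1/(8r)$ has probability at most $1/8$. Outside these events,

$$Z=\frac{(f_J(X)g_J(Y))^2}{(f_J\bar g_J)(X)\,(g_J\bar f_J)(Y)}\le128r^2 .$$

So (2.4) yields $3/4\le1/4+25r\sqrt{128\delta}$. It follows that $r\ge\varepsilon^{-1/4}/1000$.

For the second bound, round a minimizer of (2.6) to the nearest grid point. A coordinate at an end of its interval does not move. In any other coordinate the partial derivative vanishes. Only the second-order terms therefore contribute, and

$$0\le\psi_L-\psi\le(1+4+4)\,4^{-L-1}.$$

Apply the first bound with $\varepsilon=9\cdot4^{-L-1}$. Q.E.D.

*Note.* Listing the pieces of $\psi_L$ gives a program of size $O(4^L)$. The best program for $\psi_L$ thus has size at least a constant times the fourth root of the number of grid points.

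### 2.4. More Parameters

We next show how the exponent grows with the number of parameters. Let $s=k(k+1)/2$. For $\lambda\in[-1,1]^s$, let $M(\lambda)$ be the symmetric $k\times k$ matrix whose upper triangle is $\lambda$. Its smallest eigenvalue is

$$\mu_k(\lambda)=\min_{|w|=1}w^TM(\lambda)w .$$

**THEOREM 2.5.** *Fix $k\ge3$ and put $\gamma_k=\max\{(k-2)/4,\ (k-4)/2\}$. Let $n_k(\varepsilon)$ be the least size of a program (2.1) that represents $\mu_k$ within $\varepsilon$. There are constants $\kappa_k,C_k>0$ such that, for all sufficiently small $\varepsilon$,*

$$\kappa_k\big(\varepsilon\log(1/\varepsilon)\big)^{-\gamma_k}\le n_k(\varepsilon)\le C_k\,\varepsilon^{-(k-2)/2}\log(1/\varepsilon).$$

PROOF. (1°) *A sum of planar problems.* Put

$$d=k-2,\qquad \varepsilon_1=72d^4\varepsilon,\qquad \delta^2=\varepsilon_1\log(1/\varepsilon_1),$$

and assume $\varepsilon_1\le1/e$. For points $\omega=(\omega_1,\dots,\omega_d)$ and lines $y=(y_1,\dots,y_d)$, define vectors in $\mathbb R^k$ by

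$$p=\Big(\sum a_i,\ u_1,\dots,u_d,\ 1\Big),\qquad \ell=\Big(1,\ -v_1,\dots,-v_d,\ -\delta-\sum h_i\Big).$$

Then $p^T\ell=\sum_it(\omega_i,y_i)-\delta$. The matrix $\ell\ell^T/(d+1)^2$ has entries in $[-1,1]$ and smallest eigenvalue $0$.

Apply Theorem 2.1 at this matrix and at $w=p/|p|$. Multiply by $(d+1)^2|p|^2$, which is at most $24d^4$. Add a nonnegative term depending only on $\omega$ to raise the error term to $\varepsilon_1$. After normalization we have, with $r=n+2s+3$,

$$\sum_{j=1}^rf_j(\omega)g_j(y)=\frac{\big(\sum_it(\omega_i,y_i)-\delta\big)^2+\varepsilon_1}{\delta^2+\varepsilon_1}\le\frac{10d^2}{\delta^2}. \tag{2.7}$$

Let $(X_i,Y_i)$, $i=1,\dots,d$, be independent copies of the incident pair of §2.2, and write $X,Y$ for the two sequences. The sum (2.7) equals $1$ at $(X,Y)$. Choose $J=j$ with probability $f_j(X)g_j(Y)$. We estimate

$$\mathcal I=I(J;X\mid Y)+I(J;Y\mid X)$$

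from both sides.

(2°) *A lower bound for $\mathcal I$.* Let $D_i=(X_{<i},Y_{>i})$. The chain rule gives

$$I(J;X\mid Y)=\sum_iI(J;X_i\mid X_{<i},Y)\ge\sum_iI(J;X_i\mid Y_i,D_i).$$

The inequality holds because $Y_{<i}$ is independent of $X_i$ given $(Y_i,D_i)$. Expanding in the reverse order gives, in the same way, $I(J;Y\mid X)\ge\sum_iI(J;Y_i\mid X_i,D_i)$.

Given $D_i$, the three objects $Y_{<i}$, $X_{>i}$ and $(X_i,Y_i)$ are independent. Average $f_j$ over $X_{>i}$ and $g_j$ over $Y_{<i}$, using their conditional laws. This produces functions of the $i$th point and of the $i$th line, whose product is $\Pr(J=j\mid X_i,Y_i,D_i)$. All other terms of $\sum t$ vanish during the averaging. By (2.7), the averaged functions therefore form a $(\delta,\eta)$-family with $\eta=\varepsilon_1/(\delta^2+\varepsilon_1)$. Since $\eta\log(1/\delta)\le1$, inequality (2.5) gives

$$\mathcal I\ge d\,(\log(1/\delta)-54). \tag{2.8}$$

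(3°) *Two upper bounds for $\mathcal I$.* Clearly $\mathcal I\le2\log r$. For the second bound put

$$\pi_j=\Pr(J=j),\qquad \tilde g_j(X)=\mathbb E[g_j(Y)\mid X],\qquad \tilde f_j(Y)=\mathbb E[f_j(X)\mid Y].$$

As $f_J(X)g_J(Y)\le1$,

$$\mathcal I=\mathbb E\log\frac{f_J(X)g_J(Y)}{\tilde g_J(X)\tilde f_J(Y)}\le\mathbb E\log\frac1{\pi_J}+\mathbb E\log\frac{\pi_J}{\tilde g_J(X)\tilde f_J(Y)} .$$

The first term on the right is at most $\log r$. The second depends only on the laws of $(J,X)$ and $(J,Y)$. We may therefore compute it with $X$ and $Y$ made conditionally independent given $J$. This new law has density $f_j\tilde g_j\,g_j\tilde f_j/\pi_j$ with respect to the product of the marginal laws of $X$ and $Y$. By Jensen's inequality, the second term is at most $\log\sum_j\mathbb Ef_j(X)\,\mathbb Eg_j(Y)$. With (2.7) we obtain

$$\mathcal I\le\log r+\log(10d^2/\delta^2).$$

Comparison of the two bounds with (2.8) gives $r\ge\kappa\max\{\delta^{-d/2},\delta^{-(d-2)}\}$, where $\kappa>0$ depends only on $k$. This is the asserted lower bound.

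(4°) *The construction.* Take a $\sqrt{\varepsilon/(4k)}$-net of the unit sphere in $e_k^\perp$, with $O_k(\varepsilon^{-(k-2)/2})$ points. Each net point spans a plane with $e_k$. If $w$ is a unit eigenvector for $\mu_k$, one of these planes contains a unit vector $w'$ with $|w'-w|^2\le\varepsilon/(4k)$. Then

$$0\le w'^TMw'-\mu_k=(w'-w)^T(M-\mu_kI)(w'-w)\le\varepsilon/2 .$$

On each plane, the smallest eigenvalue of the restricted form is a linear function of $\lambda$ minus the Euclidean norm of a two-dimensional vector linear in $\lambda$. By [2], this norm can be modeled to relative accuracy $\varepsilon/(2k)$ with $O_k(\log(1/\varepsilon))$ variables and inequalities. Maximize one variable subject to its being at most each of these approximate eigenvalues. Q.E.D.

## 3. Parameters in the Prices

Now consider

$$w(\nu)=\max\{(c^*+H\nu)^Tx:\ Ax=b,\ x\ge0\},\qquad x\in\mathbb R^n. \tag{3.1}$$

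**THEOREM 3.1.** *If (3.1) is feasible, there is a program (2.1) of size $n+2$ whose value is $-w(\nu)$ wherever $w(\nu)$ is finite. Hence the lower bounds of Theorems 2.4 and 2.5, reduced by $2$, hold for programs (3.1) that represent $-\psi$, $-\psi_L$ and $-\mu_k$.*

PROOF. Let $x^0$ be feasible and write $c(\nu)=c^*+H\nu$. Expressed in terms of the reduced costs $\xi$, duality gives

$$-w(\nu)=\max\{-\xi^Tx^0-c(\nu)^Tx^0:\ \xi+c(\nu)\in\operatorname{range}A^T,\ \xi\ge0\}.$$

The range condition is a system of equations in $\xi$ with right-hand sides affine in $\nu$. The term $c(\nu)^Tx^0$ can be carried by the difference of two further nonnegative variables. Q.E.D.

**THEOREM 3.2.** *Linear functions can be optimized over the five-dimensional polytope*

$$\operatorname{conv}\{(i,j,i^2,ij,j^2):\ i,j\in\mathbb Z,\ 0\le i\le2^L,\ 0\le j\le2^{L+1}\},\qquad L\ge1,$$

*in time polynomial in $L$ and the length of the objective. Every polytope that projects onto it has at least $2^{L/2}/1300-12$ facets.*

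PROOF. The first assertion follows from [10]. A polytope with $n$ facets is, in its slack coordinates, a set $\{x\in\mathbb R^n:Ax=b,\ x\ge0\}$ with $b\ne0$. Every affine function on this set is the restriction of a linear one. A projection onto the given polytope therefore yields a program (3.1) of size $n$ with value $-\psi_L$. Apply Theorem 3.1. Q.E.D.

## 4. The Problem with a Semidefinite Constraint

### 4.1. Basic Theorems and Definitions

Replace (2.1) by

$$z(\lambda)=\sup\{\operatorname{tr}(C_0X):\ \mathcal A(X)=b^*+F\lambda,\ X\succeq0\}, \tag{4.1}$$

where $X$ is a symmetric matrix of *order* $n$ and $\mathcal A$ is linear. Definition 2.1 applies unchanged. We assume neither attainment nor strict feasibility.

In this section $\|\cdot\|$ is the Frobenius norm. The letters $C,\kappa$ denote positive absolute constants that may change from line to line.

**THEOREM 4.1** (after [18], [8]). *If a program (4.1) of order $n$ represents (2.2) within $\varepsilon>0$, then*

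$$q(\omega,\lambda)-\varphi(\lambda)+3\varepsilon=\operatorname{tr}(\Phi(\omega)\Gamma(\lambda)) \tag{4.2}$$

*for positive semidefinite matrices of order at most $r=n+2s+2$. Here $\Phi$ is Borel, $\operatorname{tr}\Gamma(\lambda)\le r$, and $\operatorname{tr}\Phi(\omega)$ is at most the maximum of the left side.*

PROOF. Follow the proof of Theorem 2.1, with $\sigma$ the block diagonal matrix formed by $X$, the numbers $R\pm\lambda_i$, and $1$. The feasible $\sigma$ form an affine section of the semidefinite cone. After restriction to the span of their ranges, this section contains a positive definite matrix. Semidefinite duality then takes the place of Farkas' lemma and gives (4.2).

If either family of matrices has a common null vector, compress both families to its orthogonal complement, and repeat. Afterwards some finite average of the $\Phi(\omega)$ is positive definite, so the $\Gamma(\lambda)$ are bounded. Choose a matrix of largest determinant in their closed convex hull. It is positive definite. Opposite congruences of the two families turn it into the identity and preserve (4.2).

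The bound on $\operatorname{tr}\Phi(\omega)$ now follows by averaging (4.2). Differentiating the determinant at the identity, in the direction of $\Gamma(\lambda)$, gives $\operatorname{tr}(\Gamma(\lambda)-I)\le0$. Q.E.D.

The next theorem is a quantitative substitute for the choice of a generic point. A trigonometric polynomial of *degree* at most $E$ is a combination of the functions $e^{\pi i\xi\cdot\theta}$ with $\xi\in\mathbb Z^4$, $|\xi|_\infty\le E$. Let $U=(-1/2,1/2)^4$.

**THEOREM 4.2.** *Let $f_1,\dots,f_N$ be trigonometric polynomials of degree at most $E$, where $N,E\ge1$. There is $\theta_0\in U$ such that, with $B=CNE\log(2NE)$,*

$$|\partial^\alpha f_j(\theta_0)|\le B^{|\alpha|}|f_j(\theta_0)|\qquad\text{for all }j\text{ and }|\alpha|\le4 .$$

PROOF. It suffices to obtain $|\partial_if(\theta_0)|\le B|f(\theta_0)|$ for $i=1,\dots,4$ and for each of the at most $35N$ functions $f=\partial^\alpha f_j$ with $|\alpha|\le3$.

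Fix $f$, an index $i$, and the other three coordinates. If $f$ vanishes on this line, the inequality holds along it. Otherwise $f$ is $\zeta^{-E}$ times a nonzero polynomial of degree at most $2E$ in the point $\zeta$ of the unit circle with argument $\pi\theta_i$. If $\zeta_l$ are its roots, then

$$|\partial_if/f|\le\pi E+\pi\sum_l|\zeta-\zeta_l|^{-1}.$$

Let $0<\sigma<1$. The values of $\theta_i$ at which some $|\zeta-\zeta_l|\le\sigma$ have measure at most $CE\sigma$. Over the remaining values, the right side has integral at most $CE\log(2/\sigma)$. By Markov's inequality and Fubini's theorem, the subset of $U$ on which any required inequality fails has measure at most

$$CNE\big(\sigma+B^{-1}\log(2/\sigma)\big).$$

Take $\sigma$ to be a small multiple of $1/(NE)$, and the constant in $B$ large. This measure is then less than $1$. Q.E.D.

We also need the form

$$p(w)=w_1^2w_2^2+w_2^2w_3^2+w_3^2w_1^2+w_4^4-4w_1w_2w_3w_4 .$$

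Choi and Lam [9] showed that it is nonnegative and is not a sum of squares of quadratic forms. Those sums of squares form a closed cone, because a bound on the unit sphere bounds their Gram matrices. Hence there is $\kappa_0>0$ with

$$\max_{|w|=1}|p(w)-p'(w)|\ge\kappa_0\quad\text{for every sum of squares }p'\text{ of quadratic forms}. \tag{4.3}$$

### 4.2. The Lower Bound

Let $s=\binom{104}{4}-1$. For $\lambda\in[-1,1]^s$ put

$$\chi(\lambda)=\min_{\omega\in[-1,1]^{100}}\ \sum_{1\le|\alpha|\le4}\lambda_\alpha\omega^\alpha .$$

**THEOREM 4.3.** *There is $\kappa>0$ such that, for all sufficiently small $\varepsilon>0$, every program (4.1) that represents $\chi$ within $\varepsilon$ has order at least $\kappa\,\varepsilon^{-1/100}$.*

PROOF. Take the factorization (4.2), in which $\operatorname{tr}\Phi\le C$. Increase $r$, if necessary, so that it exceeds a large absolute constant. We shall prove $\varepsilon\ge\kappa r^{-100}$.

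(1°) *Averaging over planes.* Write $\omega=(u,a)$ with $u\in[-1,1]^{96}$ and $a\in[-1,1]^4$. Extend $\Phi$ from $a\in[-1,1)^4$ with period $2$ in each coordinate of $a$. For a $4\times96$ matrix $V$ with entries in $[-1/200,1/200]$, define

$$\Psi(\theta)=2^{-96}\int_{[-1,1]^{96}}\Phi(u,\theta+Vu)\,du,\qquad\theta\in\mathbb R^4 .$$

This matrix is periodic and positive semidefinite, with trace at most $C$.

There is an absolute $\kappa_1>0$ such that, for all such $V$ and all $\theta_0\in U$, the quartic $\kappa_1p(a-Vu-\theta_0)$ has coefficients in $[-1,1]$. Its minimum on the cube is $0$. Let $\lambda$ be the vector of its nonconstant coefficients, and let $\Gamma_{\theta_0}=\Gamma(\lambda)$. For $\theta\in U$ we have $\theta+Vu\in(-1,1)^4$. Averaging (4.2) therefore gives

$$\operatorname{tr}(\Psi(\theta)\Gamma_{\theta_0})=\kappa_1p(\theta-\theta_0)+3\varepsilon,\qquad\theta,\theta_0\in U. \tag{4.4}$$

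(2°) *The average is smooth for some $V$.* Let $\Phi_\xi(u)$ and $\Psi_\xi$, $\xi\in\mathbb Z^4$, be the Fourier coefficients in $a$ and in $\theta$, respectively. Then

$$\Psi_\xi=2^{-96}\int_{[-1,1]^{96}}\Phi_\xi(u)\,e^{\pi i(V^T\xi)\cdot u}\,du .$$

Choose the entries of $V$ independently and uniformly. For $\xi\ne0$, the $96$ coordinates of $V^T\xi$ are independent, and each has density at most $100/|\xi|_\infty$. By Plancherel's theorem in $u$,

$$\mathbb E_V\|\Psi_\xi\|^2\le C|\xi|_\infty^{-96}\int\|\Phi_\xi(u)\|^2du .$$

By Parseval's identity in $a$ and $\|\Phi\|\le\operatorname{tr}\Phi\le C$, the integrals on the right have sum at most $C$. We may thus fix $V$ with

$$\sum_\xi|\xi|_\infty^{96}\|\Psi_\xi\|^2\le C .$$

For $D\ge1$, the Cauchy–Schwarz inequality now gives

$$\sum_{|\xi|_\infty>D}|\xi|_\infty^4\|\Psi_\xi\|\le C\Big(\sum_{|\xi|_\infty>D}|\xi|_\infty^{-88}\Big)^{1/2}\le CD^{-42}. \tag{4.5}$$

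The Fourier series consequently converges, with its first four derivatives, to a function equal to $\Psi$ almost everywhere. Replace $\Psi$ by this function. Semidefiniteness, the trace bound and (4.4) persist by continuity.

Take $D=r^3$. Truncate the series at degree $D$ and add $CD^{-42}$ times the identity. For a suitable $C$, (4.5) shows that the result $T(\theta)$ is a real positive definite matrix with

$$\|\partial^\alpha(T-\Psi)\|_{\mathrm{op}}\le Cr^{-126}\quad(|\alpha|\le4),\qquad\operatorname{tr}T\le C. \tag{4.6}$$

(3°) *A square root with controlled derivatives.* Let $T=SS^T$ be the Cholesky factorization. For $i\ge j$,

$$S_{ij}=N_{ij}\,(\Delta_{j-1}\Delta_j)^{-1/2}.$$

Here $N_{ij}$ is the minor of $T$ with rows $1,\dots,j-1,i$ and columns $1,\dots,j$, while $\Delta_j=N_{jj}>0$ and $\Delta_0=1$. There are at most $r^2$ of these minors. Each is a trigonometric polynomial of degree at most $rD=r^4$.

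Choose $\theta_0$ for these minors by Theorem 4.2, with $B=Cr^6\log r$. The product and chain rules give $|\partial^\alpha S_{ij}(\theta_0)|\le CB^{|\alpha|}|S_{ij}(\theta_0)|$ for $|\alpha|\le4$. Since $\|S\|^2=\operatorname{tr}T\le C$,

$$\|\partial^\alpha S(\theta_0)\|\le CB^{|\alpha|},\qquad|\alpha|\le4. \tag{4.7}$$

This estimate does not depend on how small the eigenvalues of $T$ are.

(4°) *Comparison of Taylor coefficients.* Let $W(w)=\Gamma_{\theta_0}^{1/2}S(\theta_0+w)$. Write $W_j(w)$ for the homogeneous term of degree $j$ in its Taylor expansion at $0$. Since $\operatorname{tr}\Gamma_{\theta_0}\le r$, (4.7) gives

$$\|W_j(w)\|\le C\sqrt r\,B^j,\qquad|w|=1,\ j\le4. \tag{4.8}$$

We have $\|W(w)\|^2=\operatorname{tr}(T(\theta_0+w)\Gamma_{\theta_0})$. Compare the terms of degrees $0$, $2$ and $4$ with (4.4), using (4.6). With $\tau=C(\varepsilon+r^{-125})$ we obtain, for $|w|=1$,

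$$\|W_0\|^2\le\tau,\qquad\big|\,\|W_1\|^2+2\langle W_0,W_2\rangle\big|\le\tau,$$

$$\big|\,\|W_2\|^2+2\langle W_1,W_3\rangle+2\langle W_0,W_4\rangle-\kappa_1p(w)\big|\le\tau .$$

We have $\tau\le1$, since $\varepsilon$ is small and $r$ is large. The first two inequalities and (4.8) give $\|W_1\|\le C\tau^{1/4}r^{1/4}B$. The third then gives

$$\big|\,\|W_2(w)\|^2-\kappa_1p(w)\big|\le C\tau^{1/4}r^{3/4}B^4,\qquad|w|=1 .$$

But $\|W_2(w)\|^2$ is a sum of squares of quadratic forms. By (4.3),

$$\tau\ge\kappa r^{-3}B^{-16}\ge\kappa r^{-99}(\log r)^{-16}\ge\kappa r^{-100}.$$

For large $r$, the term $Cr^{-125}$ in $\tau$ is less than half of the last quantity. Hence $\varepsilon\ge\kappa r^{-100}$. Q.E.D.

*Note.* A grid of mesh proportional to $\sqrt\varepsilon$ gives a linear program of size $O(\varepsilon^{-50})$ for $\chi$, by the rounding argument of Theorem 2.4. The best uniform error attainable with order $n$ therefore lies between two negative powers of $n$. In particular, no hierarchy of programs (4.1) for this problem converges uniformly faster than every power of its order.

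Finally we pass to a piecewise linear function. Let $\mathcal M\subset\mathbb R^s$ be the convex hull of the vectors $(\omega^\alpha)_{1\le|\alpha|\le4}$, $\omega\in[-1,1]^{100}$. Put

$$\mathcal M_L=\operatorname{conv}(\mathcal M\cap2^{-L}\mathbb Z^s),\qquad\chi_L(\lambda)=\min_{y\in\mathcal M_L}\lambda^Ty .$$

**THEOREM 4.4.** *Let $L$ be sufficiently large. For rational $\lambda$, the number $\chi_L(\lambda)$ can be computed in time polynomial in $L$ and the length of $\lambda$. Every program (4.1) with value $\chi_L$ on $[-1,1]^s$ has order at least $\kappa2^{L/100}$. The same bound holds for the order of any affine section of a semidefinite cone that projects onto $\mathcal M_L$.*

PROOF. By Carathéodory's theorem and quantifier elimination, $\mathcal M$ is a fixed convex semialgebraic set defined over the integers. Khachiyan and Porkolab [21] proved that, in fixed dimension, integer linear optimization over a convex semialgebraic set is possible in polynomial time. Applied to $2^L\mathcal M$, this gives the first assertion.

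The monomials are linearly independent on the cube, so $\mathcal M$ contains a ball. Move any point of $\mathcal M$ a fraction $C2^{-L}$ of the way toward the center of this ball, and round it to $2^{-L}\mathbb Z^s$. The result lies in $\mathcal M$. Thus $0\le\chi_L-\chi\le C2^{-L}$, and Theorem 4.3 gives the second assertion.

For the third, append a diagonal entry equal to $1$, so that the projection may be taken linear. Restrict to the span of the ranges of the feasible matrices, so that strong duality holds. The proof of Theorem 3.1 then turns a section of order $n$ into a program (4.1) of order at most $n+3$ with value $\chi_L$. Q.E.D.

## 5. Numerical Example

We compare Theorem 2.4 with a known one-parameter construction, the linear programming form of the sawtooth approximation of a square [29] (compare [2]). For $0\le\lambda\le1$ put $x_0=\lambda$, and maximize $\sum_{j=1}^L4^{-j}x_j$ subject to

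$$x_j\le2x_{j-1},\qquad x_j\le2-2x_{j-1},\qquad x_j\ge0,\qquad j=1,\dots,L .$$

With its slack variables, this program has size $3L$. Its value $z_L$ interpolates $\lambda(1-\lambda)$ at the multiples of $2^{-L}$. Indeed, by induction $x+z_{L-1}(x)$ interpolates the increasing function $2x-x^2$. The optimum therefore has $x_1=\min\{2\lambda,2-2\lambda\}$, and $(2x_1-x_1^2)/4=\lambda(1-\lambda)$. Table 1 shows the case $L=2$.

**TABLE 1**

| Region | $x_1$ | $x_2$ | $z_2(\lambda)$ |
|---|---|---|---|
| $0\le\lambda\le1/4$ | $2\lambda$ | $4\lambda$ | $3\lambda/4$ |
| $1/4\le\lambda\le1/2$ | $2\lambda$ | $2-4\lambda$ | $1/8+\lambda/4$ |
| $1/2\le\lambda\le3/4$ | $2-2\lambda$ | $4\lambda-2$ | $3/8-\lambda/4$ |
| $3/4\le\lambda\le1$ | $2-2\lambda$ | $4-4\lambda$ | $3(1-\lambda)/4$ |

Both $z_L$ and $\psi_L$ arise from a quadratic on a grid of mesh $2^{-L}$, and both can be evaluated in polynomial time. Table 2 compares the sizes of their programs.

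**TABLE 2**

| $L$ | Sufficient for $z_L$ (one parameter) | Necessary for $\psi_L$ (four parameters) |
|---|---|---|
| 40 | 120 | more than $790$ |
| 60 | 180 | more than $8.2\cdot10^5$ |
| 80 | 240 | more than $8.4\cdot10^8$ |
| 100 | 300 | more than $8.6\cdot10^{11}$ |

## References

1. Barak, B., Braverman, M., Chen, X. and Rao, A., "How to Compress Interactive Communication," *SIAM J. Comput.*, Vol. 42 (2013).
2. Ben-Tal, A. and Nemirovski, A., "On Polyhedral Approximations of the Second-Order Cone," *Math. Oper. Res.*, Vol. 26 (2001).
3. Black, A. E., Hertrich, C., Kober, S. and Loho, G., "Two Linear Programs are Better than One," arXiv:2610.15909 (2026).
4. Braun, G., Fiorini, S., Pokutta, S. and Steurer, D., "Approximation Limits of Linear Programs (Beyond Hierarchies)," *Math. Oper. Res.*, Vol. 40 (2015).
5. Braun, G. and Pokutta, S., "Common Information and Unique Disjointness," *Algorithmica*, Vol. 76 (2016).
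6. Braverman, M. and Moitra, A., "An Information Complexity Approach to Extended Formulations," *Proc. STOC* (2013).
7. Braverman, M. and Weinstein, O., "A Discrepancy Lower Bound for Information Complexity," *Algorithmica*, Vol. 76 (2016).
8. Briët, J., Dadush, D. and Pokutta, S., "On the Existence of 0/1 Polytopes with High Semidefinite Extension Complexity," *Math. Program.*, Vol. 153 (2015).
9. Choi, M.-D. and Lam, T.-Y., "Extremal Positive Semidefinite Forms," *Math. Ann.*, Vol. 231 (1977).
10. Del Pia, A. and Weismantel, R., "Integer Quadratic Programming in the Plane," *Proc. SODA* (2014).
11. van den Dries, L., *Tame Topology and O-minimal Structures*, Cambridge University Press, 1998.
12. Falconer, K. J., "Continuity Properties of k-Plane Integrals and Besicovitch Sets," *Math. Proc. Cambridge Philos. Soc.*, Vol. 87 (1980).
13. Fawzi, H., "On Representing the Positive Semidefinite Cone Using the Second-Order Cone," *Math. Program.*, Vol. 175 (2019).
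14. Fawzi, H., "On Polyhedral Approximations of the Positive Semidefinite Cone," *Math. Oper. Res.*, Vol. 46 (2021).
15. Fiorini, S., Massar, S., Pokutta, S., Tiwary, H. R. and de Wolf, R., "Exponential Lower Bounds for Polytopes in Combinatorial Optimization," *J. ACM*, Vol. 62 (2015).
16. Fiorini, S., Rothvoß, T. and Tiwary, H. R., "Extended Formulations for Polygons," *Discrete Comput. Geom.*, Vol. 48 (2012).
17. Gal, T. and Nedoma, J., "Multiparametric Linear Programming," *Management Science*, Vol. 18 (1972).
18. Gouveia, J., Parrilo, P. A. and Thomas, R. R., "Lifts of Convex Sets and Cone Factorizations," *Math. Oper. Res.*, Vol. 38 (2013).
19. Hatami, H., Hosseini, K. and Lovett, S., "Sign Rank vs Discrepancy," *Proc. Computational Complexity Conference* (2020).
20. Kaced, T., Romashchenko, A. and Vereshchagin, N., "Conditional Information Inequalities and Combinatorial Applications," *IEEE Trans. Inform. Theory*, Vol. 64 (2018).
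21. Khachiyan, L. and Porkolab, L., "Integer Optimization on Convex Semialgebraic Sets," *Discrete Comput. Geom.*, Vol. 23 (2000).
22. Kwan, M., Sauermann, L. and Zhao, Y., "Extension Complexity of Low-Dimensional Polytopes," *Trans. Amer. Math. Soc.*, Vol. 375 (2022).
23. Lee, J. R., Raghavendra, P. and Steurer, D., "Lower Bounds on the Size of Semidefinite Programming Relaxations," *Proc. STOC* (2015).
24. Murty, K. G., "Computational Complexity of Parametric Linear Programming," *Math. Program.*, Vol. 19 (1980).
25. Rothvoß, T., "The Matching Polytope Has Exponential Extension Complexity," *J. ACM*, Vol. 64 (2017).
26. Scheiderer, C., "Spectrahedral Shadows," *SIAM J. Appl. Algebra Geom.*, Vol. 2 (2018).
27. "Virtual Extended Formulations from Efficient Optimization," arXiv:2612.21167 (2026).
28. Yannakakis, M., "Expressing Combinatorial Optimization Problems by Linear Programs," *J. Comput. System Sci.*, Vol. 43 (1991).
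29. Yarotsky, D., "Error Bounds for Approximations with Deep ReLU Networks," *Neural Networks*, Vol. 94 (2017).
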